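# Kernel-based estimation of fermionic Schrödinger spectra from ground-state samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the ground state of a Schrödinger operator is positive, the excitation energies are the decay rates of a reversible diffusion and can be estimated from samples of the ground-state density. Fermionic ground states have nodes, and this correspondence fails. We show that the samples nevertheless determine the whole spectrum, with no exponential dependence on the number of particles. For $N$ Coulomb-interacting electrons in an unknown periodic potential with finitely many Fourier modes, $M$ snapshots of the particle positions determine the potential up to $O((NM)^{-1/2})$ and all excitation energies up to $O((N/M)^{1/2})$. These rates are optimal, already without interaction. They hold up to a subpolynomial factor for potentials in the reproducing kernel Hilbert space of a Gaussian kernel. Nothing is assumed about gaps, degeneracies, correlations, or nodes. For non-periodic potentials and unknown pair interactions, polynomially many snapshots suffice under a coverage condition on the data. We also obtain a stable Hohenberg–Kohn theorem for crystals whose constants do not depend on $N$.

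## 1 Introduction

The Koopman generator of a reversible diffusion with known diffusion coefficient is determined by its invariant distribution. Generator extended dynamic mode decomposition (gEDMD) [2] uses this to compute eigenvalues from equilibrium samples. Klus, Nüske, and Hamzi [1] derived a kernel-based version and connected it to quantum mechanics: conjugation by a positive ground state turns a Schrödinger operator into such a generator. Statistical guarantees for related kernel methods were given in [3, 4], and excited states of hydrogen were recently inferred numerically from ground-state samples in [5].

As pointed out in [1, Section 4.2.2], positivity excludes most fermionic systems. The diffusion associated with a sign-changing ground state does not cross the nodal set. Its generator describes the fixed-node problem [6], which in general has a different spectrum. Samples also carry no signs, and they lie in a space of dimension $3N$. We ask whether the spectrum of interacting fermions can still be recovered from ground-state samples, and how many samples this takes.

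For infinite data, an answer is provided by the Hohenberg–Kohn theorem [7, 8] and its extension to pair interactions [9]. These are uniqueness results and give no error bounds. The inverse problem is ill-posed without restrictions on the potential [10], although a quantitative version is known in one spatial dimension [11]. For spin systems, Anshu, Arunachalam, Kuwahara, and Soleimanifar [12] showed that polynomially many copies of a Gibbs state determine the Hamiltonian, with bounds that diverge at zero temperature. Methods for eigenstates [13, 14] use non-commuting observables and require a certain matrix to be well conditioned. We know of no earlier bound, polynomial in $N$, for position samples of interacting fermionic ground states.

The main contributions are the following:

- We prove an operator inequality that bounds the response of the ground-state energy to a perturbation $U$ in terms of $|\nabla U|^2$. Combined with the quadratic form of the Koopman generator, it yields concentration estimates that are unaffected by nodes.
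- For electrons in a crystal, we show that $O(N/\varepsilon^2)$ snapshots determine all excitation energies up to $\varepsilon$, and that a single snapshot determines the potential up to $O(N^{-1/2})$ (Theorem 4.1). A matching lower bound holds even for arbitrary quantum measurements (Theorem 4.4). The density-to-potential map is stable uniformly in the system size (Corollary 4.3).
- If the external potential and the pair interaction are both unknown functions with three bounded derivatives, then polynomially many snapshots suffice, provided that no position or relative position is too rare (Theorem 4.5).

These are results about the amount of data. The estimator solves a concave maximization problem, but evaluating the objective requires a many-body ground-state solver. We make no claim of computational efficiency.

Section 2 introduces the operators and function spaces. The estimator and the two main tools are derived in Section 3 and applied in Section 4. Section 5 lists open problems, and the remaining proofs are collected in Appendix A.

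## 2 Fermionic Schrödinger operators and Koopman generators

Table 1 lists the main symbols. The constants $c,C>0$ may depend on the parameters $\varrho,R,\varsigma,q_0,A$ introduced below. They never depend on the particle numbers, the box size, the coupling constant, the number of snapshots, the potential within its class, or the ground state.

**Table 1:** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbb X=\mathbb T^N$ | configuration space |
| $\mathcal H_V$ | Schrödinger operator with unknown potential $V$ |
| $E_\ell$, $\lambda_\ell=E_\ell-E_0$ | energy levels and excitation energies |
| $\mathcal T=\mathcal H_V-E_0(V)$ | shifted operator |
| $\psi$, $\mu$ | ground state and its position distribution |
| $X^1,\dots,X^M$ | snapshots |
| $k$, $\mathbb H$ | kernel and reproducing kernel Hilbert space |

### 2.1 The many-electron operator

Let $L\in\mathbb N$ and $\mathbb T=(\mathbb R/L\mathbb Z)^3$. We consider $N=N_\uparrow+N_\downarrow$ electrons at bounded mean density, $N\le\varrho L^3$, and write $X=(x_1,\dots,x_N)\in\mathbb X$. Wavefunctions are elements of $L^2(\mathbb X)$ that are antisymmetric within each spin group. A real function on $\mathbb X$ is *symmetric* if it is invariant under all permutations of the particles. For bounded symmetric $V$ and a known coupling constant $g\in[0,1]$, define

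$$
\mathcal H_V=-\tfrac12\Delta+gW+V .
$$

Here $W$ is the periodic Coulomb interaction with a neutralizing background. Up to an irrelevant constant, it is given by the Ewald sum $W=W_{\rm s}+W_{\rm l}$, where

$$
W_{\rm s}=\sum_{i<j}\ \sum_{z\in x_i-x_j+L\mathbb Z^3}h(z),\qquad
W_{\rm l}=\frac{2\pi}{L^3}\sum_{0\ne\xi\in\frac{2\pi}{L}\mathbb Z^3}\frac{e^{-|\xi|^2}}{|\xi|^2}\Big|\sum_je^{\mathrm i\xi\cdot x_j}\Big|^2
$$

and $h(z)=\operatorname{erfc}(|z|/2)/|z|$. Both parts are nonnegative.

By Hardy's inequality, the form domain of $\mathcal H_V$ consists of the wavefunctions in $H^1(\mathbb X)$, and the resolvent is compact. Inequalities between operators are understood as inequalities between forms on this domain. We denote the eigenvalues, with multiplicity, by $E_0(V)\le E_1(V)\le\cdots$ and write $\operatorname{osc}V=\sup V-\inf V$. Note that $\mathcal T\ge0$.

The next lemma contains the estimates that we need for the interaction. It is proved in Appendix A.

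**Lemma 2.1.** *The following bounds hold.*

*(i) $-\frac12\Delta+gW\le\mathcal T+CN+\operatorname{osc}V$.*

*(ii) Let the points $x_i$ be distinct and $\alpha\le\frac12$. If $F=(F_1,\dots,F_N)$ satisfies $|F_i|\le\alpha$ and $|F_i-F_j|\le\alpha\operatorname{dist}(x_i,x_j)$, then*
$$
W(X+F)+W(X-F)\le2W(X)+C\alpha^2\big(W(X)+N\big).
$$

### 2.2 The Koopman generator in the presence of nodes

Let $\psi$ be any normalized ground state, possibly complex or degenerate, and let $\mathrm d\mu=|\psi|^2\mathrm dX$. The associated Koopman generator is formally $\mathcal L=\frac12\Delta+\nabla\log|\psi|\cdot\nabla$. We only use the quadratic form of $-\mathcal L$,

$$
\mathcal Q(f)=\frac12\int|\nabla f|^2\,\mathrm d\mu .
$$

The classical ground-state identity does not require positivity.

**Lemma 2.2.** *For every symmetric Lipschitz function $f$, we have $\langle f\psi,\mathcal Tf\psi\rangle=\mathcal Q(f)$.*

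*Proof.* Use $|\nabla(f\psi)|^2=\operatorname{Re}\nabla\bar\psi\cdot\nabla(f^2\psi)+|\nabla f|^2|\psi|^2$ and test $\mathcal T\psi=0$ with $f^2\psi$. ∎

However, all functions $f\psi$ vanish on the nodal set. The eigenvalues of $\mathcal Q$ on symmetric observables are therefore only upper bounds for the excitation energies.

**Example 2.3.** Let $L=1$, $N=N_\uparrow=2$, $g=0$, and $V=0$. The ground states are $\varphi(x_1)-\varphi(x_2)$, where $\varphi$ lies in the six-dimensional first nonconstant eigenspace of the Laplacian. Thus $\lambda_1=\dots=\lambda_5=0$. If $\psi$ corresponds to $\varphi(x)=\sin2\pi x^{(1)}$, then its multiples are the only ground states vanishing on its nodal set. The second eigenvalue of $\mathcal Q$ is hence positive, and no amount of data removes this error. △

### 2.3 Classes of potentials and reproducing kernel Hilbert spaces

For a function $v$ on $\mathbb T$, set $\|v\|_3=\max_{0\le j\le3}\|\nabla^jv\|_\infty$. Tensors carry their operator norms, and third derivatives are understood in the weak sense. For a symmetric function $U$ on $\mathbb X$, let $[U]$ be the smallest $\delta$ such that, almost everywhere,

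$$
|\nabla_iU|\le\delta,\qquad\|\nabla^2U\|_{\rm op}\le\delta,\qquad\|\partial\nabla^2U\|_{\rm tr}\le3\delta
$$

for each particle $i$ and each of the $3N$ partial derivatives $\partial$. Here $\|\cdot\|_{\rm tr}$ is the trace norm. The block structure of the Hessians gives, for even $w$,

$$
\Big[\sum_iv(x_i)\Big]\le\|v\|_3,\qquad\Big[\sum_{i<j}w(x_i-x_j)\Big]\le CN\|w\|_3 .\tag{1}
$$

We identify a one-body potential $v$ with $\sum_iv(x_i)$.

To model crystals, let $\mathbb H$ be the reproducing kernel Hilbert space of the periodic Gaussian kernel

$$
k(x,x')=\sum_{z\in\mathbb Z^3}\exp\Big(-\frac{|x-x'+z|^2}{2\varsigma^2}\Big).
$$

Let $\mathcal V_\infty$ be the set of real mean-zero functions with $\|v\|_{\mathbb H}\le R$. For $q_0\in\mathbb N$, let $\mathcal V_{q_0}\subset\mathcal V_\infty$ consist of the trigonometric polynomials of degree at most $q_0$ in each variable.

The Fourier coefficients of $v\in\mathcal V_\infty$ are bounded by $Ce^{-\varsigma^2|\xi|^2/4}$ for $\xi\in2\pi\mathbb Z^3$. If $P_q$ denotes truncation to degree $q$ in each variable, it follows that

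$$
\|v\|_3\le C,\qquad\|v-P_qv\|_3\le Ce^{-cq^2}.\tag{2}
$$

All these classes are convex and compact in $\|\cdot\|_3$.

## 3 Variational estimation of potentials and spectra

### 3.1 Empirical estimates and algorithm

Suppose that $V$ belongs to a known class $\mathcal V$ that is compact in the supremum norm. We observe independent snapshots $X^m=(x_1^m,\dots,x_N^m)\sim\mu$ for $m=1,\dots,M$ and define

$$
\mathcal J(V')=E_0(V')-\frac1M\sum_{m=1}^MV'(X^m).
$$

This is an empirical version of Lieb's variational principle [8], which Wu and Yang [15] used for numerical inversion. The functional is continuous, and it is concave because $E_0$ is an infimum of affine functions. For $v'\in\mathbb H$, the data term equals $\langle v',\frac1M\sum_{m,i}k(x_i^m,\cdot)\rangle_{\mathbb H}$, so that only the kernel mean embedding of the positions is needed.

**Algorithm 3.1.**

1. Compute a maximizer $\widehat V$ of $\mathcal J$ over $\mathcal V$.
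2. Return $\widehat\lambda_\ell=E_\ell(\widehat V)-E_0(\widehat V)$ for $\ell\ge1$.

All results below hold for every choice of maximizer. By the min-max principle,

$$
\sup_\ell|\widehat\lambda_\ell-\lambda_\ell|\le\operatorname{osc}(\widehat V-V).\tag{3}
$$

**Remark 3.2.** A normalized ground state $\widehat\psi$ of $\mathcal H_{\widehat V}$ satisfies $\langle\widehat\psi,\mathcal T\widehat\psi\rangle\le\operatorname{osc}(\widehat V-V)$. If $\lambda_1>0$, this gives $1-|\langle\widehat\psi,\psi\rangle|^2\le\operatorname{osc}(\widehat V-V)/\lambda_1$. The algorithm then also recovers the wavefunction, including its sign structure.

### 3.2 An operator inequality

When a potential $U$ is added, the particles can lower their energy by moving along $-\nabla U$. This deformation preserves antisymmetry and, unlike multiplication by an observable, moves the nodes. We bound its cost by comparing the deformations in both directions. This device is familiar from Mermin–Wagner arguments [16], and the infinitesimal version of the resulting bound is related to sum-rule inequalities for static response [17].

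**Proposition 3.3.** *Let $V$ and $U$ be symmetric, with $[V]+N^{-1}\operatorname{osc}V\le B$ for some $B\ge1$ and $[U]\le\delta$. For $0<t\le c/\delta$,*
$$
E_0(V+U)-E_0(V)-U+\frac t2|\nabla U|^2\le3\mathcal T+CBNt^2\delta^2 .\tag{4}
$$

*Proof.* Put $F=t\nabla U$ and $\alpha=t\delta\le\frac12$, so that $|F_i|\le\alpha$ and $\|DF\|_{\rm op}\le\alpha$. Exchanging $x_i$ and $x_j$ moves $X$ by $\sqrt2\operatorname{dist}(x_i,x_j)$ and exchanges $F_i$ and $F_j$. Hence $|F_i-F_j|\le\alpha\operatorname{dist}(x_i,x_j)$, and Lemma 2.1(ii) applies.

The maps $\Theta_\pm(X)=X\pm F(X)$ are diffeomorphisms of $\mathbb X$ that commute with permutations. Their Jacobians $J_\pm=\det(I\pm DF)$ are positive, symmetric, and Lipschitz. The formula $(\mathcal S_\pm f)\circ\Theta_\pm=J_\pm^{-1/2}f$ therefore defines unitary operators that preserve the form domain. Conjugation by $\mathcal S_\pm$ composes multiplication operators with $\Theta_\pm$, and

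$$
\|\nabla\mathcal S_\pm f\|^2=\int\Big|(I\pm DF)^{-\top}\big(\nabla f-\tfrac12f\nabla\log J_\pm\big)\Big|^2\,\mathrm dX .
$$

The trace-norm bound in the definition of $[U]$ gives $|\partial\operatorname{div}F|\le3\alpha$ and

$$
\partial\log J_\pm=\pm\operatorname{tr}\big((I\pm DF)^{-1}\partial DF\big)=\pm\partial\operatorname{div}F+O(\alpha^2).
$$

The vector in the integrand is thus of the form $\nabla f\mp b+b_\pm$, where $b=DF^\top\nabla f+\frac12f\nabla\operatorname{div}F$ and

$$
|b|\le C\alpha\big(|\nabla f|+\sqrt N|f|\big),\qquad|b_\pm|\le C\alpha^2\big(|\nabla f|+\sqrt N|f|\big).
$$

The terms of first order cancel in the sum, which leaves

$$
\|\nabla\mathcal S_+f\|^2+\|\nabla\mathcal S_-f\|^2\le2\|\nabla f\|^2+C\alpha^2\big(\|\nabla f\|^2+N\|f\|^2\big).
$$

Taylor's theorem gives $V\circ\Theta_++V\circ\Theta_-\le2V+BN\alpha^2$. Using first part (ii) and then part (i) of Lemma 2.1, we obtain

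$$
\mathcal S_+^*\mathcal T\mathcal S_++\mathcal S_-^*\mathcal T\mathcal S_-
\le2\mathcal T+C\alpha^2\big(-\tfrac12\Delta+gW+BN\big)\le3\mathcal T+CBN\alpha^2,
$$

provided that $c$ is small. Since $\mathcal S_+^*\mathcal T\mathcal S_+\ge0$, the variational principle yields

$$
E_0(V+U)-E_0(V)\le\mathcal S_-^*(\mathcal T+U)\mathcal S_-\le3\mathcal T+CBN\alpha^2+U\circ\Theta_- .
$$

Finally, $U\circ\Theta_-\le U-t|\nabla U|^2+\frac12t^2\delta|\nabla U|^2\le U-\frac t2|\nabla U|^2$. ∎

### 3.3 Concentration

The particles within a snapshot are dependent, and we have no information about their correlations. Operator inequalities such as (4) nevertheless imply tail bounds. The following lemma is an Agmon-type estimate [18] for the Koopman generator, proved in the manner of Herbst's argument [19]. We call a real function on $\mathbb X^M$ *admissible* if it is Lipschitz and symmetric in the particles of each snapshot.

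**Lemma 3.4.** *(i) If $Y$ is a symmetric Lipschitz function on $\mathbb X$ with $Y\le4\mathcal T$, then $Z=\sum_mY(X^m)$ satisfies*
$$
\mathbb E[Zf^2]\le2\,\mathbb E|\nabla f|^2\quad\text{for all admissible }f.\tag{5}
$$

*(ii) If an admissible function $Z$ satisfies (5) and $|\nabla Z|\le\Lambda$, then, for $a>0$,*
$$
\mathbb P(Z\ge a)\le\exp\Big(-\frac{5a^{3/2}}{6\Lambda}\Big).
$$

*Proof.* (i) Fix all snapshots except $X^m$, evaluate $Y\le4\mathcal T$ on $f\psi$, and use Lemma 2.2. Then integrate over the other snapshots and sum over $m$.

(ii) Choosing $f=e^{sZ/2}$ in (5) gives $\frac{\mathrm d}{\mathrm ds}\log\mathbb Ee^{sZ}\le\frac12s^2\Lambda^2$. Hence $\log\mathbb Ee^{sZ}\le s^3\Lambda^2/6$ for $s\ge0$. Apply Markov's inequality with $s=\sqrt a/\Lambda$. ∎

## 4 Applications

### 4.1 Electrons in a crystal

We now state the main result. It holds for every $M\ge1$ and every ground state.

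**Theorem 4.1.** *Let $q_0\in\mathbb N\cup\{\infty\}$ and $v\in\mathcal V_{q_0}$, and apply Algorithm 3.1 with the class $\mathcal V_{q_0}$. For every $\tau\ge1$, with probability at least $1-e^{-\tau}$,*
$$
\|\widehat v-v\|_3\le\kappa\sqrt{\frac{\tau}{NM}}
\qquad\text{and}\qquad
\sup_\ell|\widehat\lambda_\ell-\lambda_\ell|\le2\kappa\sqrt{\frac{\tau N}{M}} .
$$
*Here $\kappa=C$ if $q_0<\infty$, and $\kappa=\exp\big(C\sqrt{\log(2NM)}\big)$ if $q_0=\infty$.*

In particular, one snapshot of a large crystal determines its potential, and therefore its free energy per particle at every temperature, up to $N^{-1/2+o(1)}$.

The inequality (4) is useful only if the particles do not gather where the force of the perturbation is small. We first show that their kinetic energy prevents this.

**Lemma 4.2.** *There is a constant $C_0$ with the following property. Let $v,v+u\in\mathcal V_\infty$, $r=\|u\|_3$, $q\in\mathbb N$, and $\omega=e^{-C_0q}$. If $\|u-P_qu\|_3\le\omega r$, then*
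$$
E_0(v+u)-E_0(v)-\sum_iu(x_i)+\omega r^2N\le4\mathcal T .\tag{6}
$$

*Proof.* We may assume that $r>0$. Let $\Gamma\subset\mathbb T$ have measure at most $\eta$ in each unit cell. The Hölder and Sobolev inequalities on the cells give

$$
\int_\Gamma|f|^2\le C\eta^{2/3}\int_{\mathbb T}\big(|\nabla f|^2+|f|^2\big).
$$

Apply this in each particle variable and use Lemma 2.1(i). For a sufficiently small constant $\eta$, which we now fix, we obtain

$$
\sum_i\mathbf 1_\Gamma(x_i)\le\tfrac12(\mathcal T+N).\tag{7}
$$

The Turán–Nazarov inequality [20] states that a trigonometric polynomial $p$ of degree at most $q$ on $\mathbb R/\mathbb Z$ satisfies $\|p\|_\infty\le(C/|E|)^{2q}\sup_E|p|$ for every set $E$ of positive measure. Thus $|p|\ge e^{-Cq}\|p\|_\infty$ outside a set of measure at most $\eta/3$. In three variables, start at a maximum of $|p|$ and apply this to one coordinate after another. By Fubini's theorem, $|p|\ge e^{-3Cq}\|p\|_\infty$ outside a set of measure at most $\eta$ per cell.

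For $C_0\ge1$, we have $\|P_qu\|_3\ge r/2$. Since $P_qu$ has mean zero, Bernstein's inequality shows that one of its first derivatives has supremum norm at least $cr/q^2$. Consequently, $|\nabla P_qu|\ge2\gamma r$ outside a set $\Gamma$ as above, where $\gamma=e^{-C_1q}$ and $C_1$ does not depend on $C_0$. If $C_0\ge C_1$, then $|\nabla u|\ge\gamma r$ outside $\Gamma$, and (7) gives

$$
\sum_i|\nabla u(x_i)|^2\ge\tfrac12\gamma^2r^2(N-\mathcal T).
$$

By (1) and (2), Proposition 3.3 applies with $B=C$ and $\delta=r\le C$. Inserting the last bound into (4) leads to

$$
E_0(v+u)-E_0(v)-\sum_iu(x_i)+\Big(\frac{t\gamma^2}4-Ct^2\Big)r^2N\le\Big(3+\frac{t\gamma^2r^2}4\Big)\mathcal T .
$$

Take $t=c\gamma^2$ with $c$ small. The bracket on the left is then at least $c\gamma^4/8$, and the one on the right is at most $4$. This proves (6) for large $C_0$. ∎

*Proof of Theorem 4.1.* Put $n=NM$. Let $q=q_0$ if $q_0$ is finite, and $q=\lceil C_2\sqrt{\log(2n)}\rceil$ otherwise. Let $\omega=e^{-C_0q}$. By (2), we can choose $C_2$ so large that all differences $u$ of elements of the class satisfy

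$$
\|u-P_qu\|_3\le\frac{\omega}{64n}.\tag{8}
$$

For a large constant $C_3$, define

$$
r^2=\frac{C_3q^6\tau}{\omega^{3/2}n},\qquad a=n\omega r^2=C_3\omega^{-1/2}q^6\tau .
$$

Since $r^2\ge1/n$, the right-hand side of (8) is at most $\omega r$ and at most $\omega r^2/64$. Moreover, $r\le\kappa\sqrt{\tau/n}$. By (3), it suffices to show that $\|\widehat v-v\|_3\le r$ with probability at least $1-e^{-\tau}$.

*Step 1: Reduction to a sphere.* Let $\mathcal D=\{u:v+u\in\mathcal V_{q_0},\ \|u\|_3=r\}$. If this compact set is empty, the claim follows from convexity. Otherwise, define

$$
Z_u=M\big(\mathcal J(v+u)-\mathcal J(v)\big)+a,\qquad Z^*=\max_{u\in\mathcal D}Z_u .
$$

These functions are admissible, with Lipschitz constant at most $r\sqrt n$. Each $Z_u$ satisfies (5) by Lemmas 4.2 and 3.4(i). If $\|\widehat v-v\|_3>r$, the segment from $v$ to $\widehat v$ contains a point $v+u$ with $u\in\mathcal D$. Concavity gives $\mathcal J(v+u)\ge\mathcal J(v)$, and hence $Z^*\ge a$.

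*Step 2: Localization.* We pass from the functions $Z_u$ to their maximum using the IMS localization formula [21]. Let $e_1,\dots,e_D$ be the basis of nonconstant functions $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ of degree at most $q$ in each variable. Then $D\le27q^3$. The empirical means $y_j=\frac1n\sum_{m,i}e_j(x_i^m)$ satisfy $|\nabla y_j|^2\le Cq^2/n$.

Fix a real function $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$. Put $s=\omega r/(64D)$ and

$$
\chi_\zeta=\prod_{j=1}^Ds^{-1/2}\chi\Big(\frac{y_j-\zeta_j}s\Big),\qquad\zeta\in\mathbb R^D .
$$

The coefficients of any $u\in\mathcal D$ in this basis are at most $2r$ in absolute value. By (8), the oscillation of $Z_u$ on the support of $\chi_\zeta$ is therefore at most

$$
n\big(4rDs+\omega r^2/32\big)\le a/8 .
$$

The same bound holds for $Z^*$. If the support is nonempty, choose $u$ such that $Z_u=Z^*$ at one of its points. Then $Z^*\le Z_u+a/4$ on the whole support. For every admissible $f$, inequality (5) now gives

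$$
\mathbb E\big[(Z^*-a/4)f^2\chi_\zeta^2\big]\le2\,\mathbb E|\nabla(f\chi_\zeta)|^2 .\tag{9}
$$

We have $\int\chi_\zeta^2\,\mathrm d\zeta=1$. Because $\int\chi\chi'=0$, we also have

$$
\int|\nabla(f\chi_\zeta)|^2\,\mathrm d\zeta
=|\nabla f|^2+\frac{\|\chi'\|_{L^2}^2}{s^2}\,f^2\sum_j|\nabla y_j|^2
\le|\nabla f|^2+\frac{Cq^{11}}{\omega a}f^2 .
$$

Since $\omega a^2\ge C_3^2q^{12}$, the last coefficient is at most $a/8$ for large $C_3$. Integrating (9) over $\zeta$ shows that $Z^*-a/2$ satisfies (5).

*Step 3: Concentration.* Apply Lemma 3.4(ii) to $Z^*-a/2$ with $\Lambda=r\sqrt n=\sqrt{a/\omega}$. For $C_3\ge4$, this gives

$$
\mathbb P(Z^*\ge a)\le\exp\big(-a\sqrt\omega/4\big)\le e^{-\tau}.\qquad∎
$$

Lemma 4.2 also has a deterministic consequence. Recall that the one-particle density $\rho$ of $\psi$ is defined by $\int_{\mathbb T}u\rho=\int\sum_iu(x_i)\,\mathrm d\mu$.

**Corollary 4.3** (Stable Hohenberg–Kohn theorem). *Let $v,v'\in\mathcal V_{q_0}$, and let $\rho,\rho'$ be the densities of any corresponding ground states. If $\|\rho-\rho'\|_{L^1(\mathbb T)}\le N\sigma$ for some $\sigma>0$, then*
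$$
\|v-v'\|_3\le
\begin{cases}
C\sigma,&q_0<\infty,\\[2pt]
\sigma\exp\big(C\sqrt{\log(2+1/\sigma)}\big),&q_0=\infty.
\end{cases}
$$

*Proof.* Let $u=v'-v$ and $r=\|u\|_3$. We may assume that $r>\sigma$. Choose $q=q_0$ or $q=\lceil C\sqrt{\log(2+1/\sigma)}\rceil$, respectively, so that $\|u-P_qu\|_3\le\omega\sigma\le\omega r$. Take the expectation of (6) in the ground state of $v$, exchange the roles of $v$ and $v'$, and add the results. We obtain

$$
2\omega r^2N\le\int u(\rho-\rho')\le rN\sigma .\qquad∎
$$

### 4.2 Optimality

Theorem 4.1 is uniform in $g\in[0,1]$. Already for $g=0$ and $q_0=1$, neither of its rates can be improved.

**Theorem 4.4.** *Let $g=0$ and $N=N_\uparrow=L^3$, and let $R$ exceed a constant depending only on $\varsigma$. For all $L$ and $M$, there are two potentials in $\mathcal V_1$ such that every estimator $(\widetilde\lambda_\ell)$ satisfies*
$$
\sup_\ell|\widetilde\lambda_\ell-\lambda_\ell|\ge c\sqrt{N/M}
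$$
*with probability at least $1/4$ for one of them. The same holds for the event $\|\widetilde v-v\|_\infty\ge c/\sqrt{NM}$ and every estimator $\widetilde v$. Both statements remain true for arbitrary joint measurements on $M$ copies of the ground state.*

The proof is given in Appendix A. Note that the spectral bound concerns all levels simultaneously. Individual low-lying levels may be easier to estimate.

### 4.3 Unknown interactions

We finally drop the lattice periodicity and the analyticity, and add an unknown pair interaction. For $N\ge2$, let $\mathcal V_{\rm pair}$ consist of the potentials

$$
V(X)=\sum_iv(x_i)+\sum_{i<j}w(x_i-x_j),
$$

where $v$ and $w$ are functions on $\mathbb T$ with $\|v\|_3,\|w\|_3\le R$ and $w$ is even.

Excited states can depend on regions that the ground state hardly visits, so we impose a coverage condition. Let $X\sim\mu$, and let $(i,j)$ be an independent, uniformly chosen pair of distinct indices. We assume that, for some $A\ge1$ and every ball $\mathcal B\subset\mathbb T$ of radius $r\le\frac12$,

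$$
\mathbb P(x_i\in\mathcal B)\ge(r/N)^A,\qquad\mathbb P(x_i-x_j\in\mathcal B)\ge(r/N)^A .\tag{10}
$$

This involves only two three-dimensional marginals of the observed distribution. It allows them to vanish to finite order, as in the exchange hole.

**Theorem 4.5.** *Let $V\in\mathcal V_{\rm pair}$, assume (10), and let $0<\varepsilon\le1$ and $\tau\ge1$. If $M\ge\tau(N/\varepsilon)^C$, then Algorithm 3.1 with the class $\mathcal V_{\rm pair}$ satisfies*
$$
\sup_\ell|\widehat\lambda_\ell-\lambda_\ell|\le\operatorname{osc}(\widehat V-V)\le\varepsilon
$$
*with probability at least $1-e^{-\tau}$.*

*Proof.* The torus contains $L^3$ disjoint balls of radius $\frac12$, so (10) implies $L^3\le(2N)^A$. On a unit cube, the functions with $\|v\|_3\le R$ have a uniform $s$-net whose cardinality has logarithm at most $C/s$ [22, Theorem 2.7.1]. For small $\eta>0$, the class $\mathcal V_{\rm pair}$ thus has an $\eta/4$-net whose cardinality has logarithm at most $CL^3N^2/\eta$. Its elements are bounded by $RN^2$. If $M\ge\tau(N/\eta)^C$, Hoeffding's inequality and a union bound give

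$$
\sup_{V'\in\mathcal V_{\rm pair}}\Big|\frac1M\sum_mV'(X^m)-\int V'\,\mathrm d\mu\Big|\le\eta
$$

with probability at least $1-e^{-\tau}$. We work on this event and write

$$
U=\widehat V-V=\sum_iu_1(x_i)+\sum_{i<j}u_2(x_i-x_j).
$$

Since $\widehat V$ is a maximizer, $E_0(V+U)-E_0(V)-\int U\,\mathrm d\mu\ge-2\eta$. Take the expectation of (4) in $\psi$, with $B=\delta=CN$ and $t=\sqrt\eta/N^2$. This gives

$$
\|\nabla U\|_{L^2(\mu)}\le CN\eta^{1/4}.\tag{11}
$$

Next, we separate the two parts of $U$. Let $G$ be a component of $\nabla_iU$ and let $j\ne i$. Then $-\nabla_jG$ is a row of $\nabla^2u_2(x_i-x_j)$, and $|\nabla_jG|+|\Delta_jG|\le C$. Lemma 2.1(i) gives $\|\nabla\psi\|\le CN$. Integrating by parts and using (11), we find

$$
\int|\nabla_jG|^2\,\mathrm d\mu
=-\int G\,\Delta_jG\,\mathrm d\mu-2\operatorname{Re}\int G\,\bar\psi\,\nabla_jG\cdot\nabla_j\psi\,\mathrm dX
\le CN^2\eta^{1/4}.\tag{12}
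$$

Now let $f$ be a vector- or matrix-valued function on $\mathbb T$ whose supremum norm $s$ and Lipschitz constant are at most $2R$. Then $|f|\ge s/2$ on a ball of radius $s/(4R)$. Under either distribution in (10), we therefore have

$$
\mathbb E|f|^2\ge\frac{s^2}4\Big(\frac{s}{4RN}\Big)^A.\tag{13}
$$

By (12) and (13), $\|\nabla^2u_2\|_\infty\le N^C\eta^{1/C}$. Since $\nabla u_2$ has mean zero on $\mathbb T$ and $L\le N^C$, a bound of the same form holds for $\|\nabla u_2\|_\infty$. The identity

$$
\nabla u_1(x_i)=\nabla_iU-\sum_{j\ne i}\nabla u_2(x_i-x_j),
$$

together with (11) and (13), gives such a bound for $\|\nabla u_1\|_\infty$ as well. Hence $\operatorname{osc}U\le N^C\eta^{1/C}$. Choose $\eta$ to be a sufficiently large power of $\varepsilon/N$ and apply (3). ∎

## 5 Conclusion

Nodes prevent the Koopman generator from reproducing the spectrum of a fermionic Schrödinger operator, but the spectrum can still be estimated from the same samples. Displacing the particles shows that the ground-state energy is quantitatively concave in the potential, and the quadratic form of the generator turns this into concentration estimates. For crystals, this yields optimal rates with no assumption on the ground state. For general one-body and pair potentials, it yields polynomial sample complexity under the coverage condition (10).

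Several questions remain open. The unknown potentials have bounded derivatives, which covers smooth local pseudopotentials but excludes point nuclei. We have not optimized the exponent in Theorem 4.5 or derived (10) from the Hamiltonian. The lower bound is proved only for $g=0$. Finally, it would be valuable to identify interacting systems for which the ground-state solver in Algorithm 3.1 can be replaced by a computation on the samples themselves.

## A Proofs

*Proof of Lemma 2.1.* (i) As a trial state, take the product of the Slater determinants of the lowest $N_\uparrow$ and $N_\downarrow$ plane waves. All momenta are at most $CN^{1/3}/L$, so the kinetic energy is at most $CN$. The pair density is at most $(N/L^3)^2$ and $\int_{\mathbb R^3}h=4\pi$, which gives $\langle W_{\rm s}\rangle\le2\pi\varrho N$.

For $\xi\ne0$, the expectation of $|\sum_je^{\mathrm i\xi\cdot x_j}|^2$ equals the number of occupied orbitals whose shift by $\xi$ is unoccupied. It is therefore at most $N$. Since $L^{-3}\sum_{\xi\ne0}e^{-|\xi|^2}|\xi|^{-2}\le C$, we obtain $\langle W_{\rm l}\rangle\le CN$. Thus $E_0(V)\le CN+\sup V$, and the claim follows from $-\frac12\Delta+gW=\mathcal T+E_0(V)-V$.

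(ii) Let $n_Q$ be the number of particles in the unit cell $Q$, and define, including the terms with $i=j$,

$$
S=\sum_{i,j}\ \sum_{z\in x_i-x_j+L\mathbb Z^3}e^{-|z|}.
$$

Grouping by cells and using $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$ gives $S\le C\sum_Qn_Q^2$. As $h(z)\ge c$ for $|z|\le\sqrt3$, we conclude that $S\le C(N+W_{\rm s}(X))$. It is enough to show that

$$
|\partial_s^2W(X+sF)|\le C\alpha^2\big(W(X)+S\big)\quad\text{for }|s|\le1.
$$

For the short-range part, let $z\in x_i-x_j+L\mathbb Z^3$ and $d=F_i-F_j$. Then $|d|\le\min(\alpha|z|,1)$, so that $|z+sd|\ge\max(|z|/2,|z|-1)$. Since $|\nabla^2h(y)|\le C|y|^{-3}e^{-|y|}$, we have

$$
|\partial_s^2h(z+sd)|\le C\alpha^2|z|^{-1}e^{-|z|}\le C\alpha^2\big(h(z)+e^{-|z|}\big).
$$

Summing over the pairs and their periodic images proves the bound for $W_{\rm s}$.

For the long-range part, let $p$ be the periodization of the standard Gaussian density to $\mathbb T$. Put $p_i=p(\cdot-x_i-sF_i)$ and $\nu_s=\sum_ip_i$. Then $W_{\rm l}(X+sF)=2\pi\|\nu_s\|_{-1}^2$, where $\|\cdot\|_{-1}$ is the homogeneous $H^{-1}$ norm of the mean-zero part. We have

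$$
\partial_s\nu_s=-\operatorname{div}\sum_iF_ip_i,\qquad
\partial_s^2\nu_s=\operatorname{div}\sum_iF_i\,(F_i\cdot\nabla p_i).
$$

Both $p_i(x)$ and $|\nabla p_i(x)|$ are at most $C\sum_{z\in x-x_i+L\mathbb Z^3}e^{-2|z|}$, and $e^{-2|\cdot|}*e^{-2|\cdot|}\le Ce^{-|\cdot|}$. Since $\|\operatorname{div}G\|_{-1}\le\|G\|_{L^2}$, it follows that $\|\partial_s^j\nu_s\|_{-1}\le C\alpha^j\sqrt S$ for $j=1,2$. In particular, $\|\nu_s\|_{-1}\le\|\nu_0\|_{-1}+C\sqrt S$. Therefore

$$
\big|\partial_s^2\|\nu_s\|_{-1}^2\big|
\le2\|\partial_s\nu_s\|_{-1}^2+2\|\nu_s\|_{-1}\|\partial_s^2\nu_s\|_{-1}
\le C\alpha^2\big(W_{\rm l}(X)+S\big).\qquad∎
$$

*Proof of Theorem 4.4.* Let $v_\theta(x)=\theta\sum_{j=1}^3\cos2\pi x^{(j)}$. Cut $\mathbb T$ into its $N$ unit cubes, each of which contains one nondegenerate minimum of $v_\theta$ for $\theta>0$. By Dirichlet–Neumann bracketing, the $N$th eigenvalue of the one-particle operator $-\frac12\Delta+v_\theta$ is at most the first Dirichlet eigenvalue on a cube. The $(N+1)$st is at least the second Neumann eigenvalue. By the harmonic approximation [21], these two bounds are

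$$
-3\theta+(3\pi+o(1))\sqrt\theta\qquad\text{and}\qquad-3\theta+(5\pi+o(1))\sqrt\theta
$$

as $\theta\to\infty$. Fix $\theta$, independently of $L$, such that the first bound is at most $-1$ and the second exceeds it by at least $1$. Put $v=v_\theta$ and $v'=v_{\theta+s}$, where $s=c_1/\sqrt{NM}$ and $c_1$ is small. Both potentials belong to $\mathcal V_1$ if $R$ is large enough.

*The ground states are hard to distinguish.* Let $P$ and $P'$ be the projections onto the lowest $N$ orbitals. The gap and the Riesz formula give $\|P-P'\|\le Cs$. The ground states $\psi$ and $\psi'$ are the corresponding Slater determinants. The modulus of their overlap is the product of the cosines of the $N$ principal angles between the two ranges. For small $c_1$, this gives

$$
|\langle\psi^{\otimes M},\psi'^{\otimes M}\rangle|^2\ge(1-Cs^2)^{NM}\ge\tfrac34 .
$$

The two states thus have trace distance at most $\frac12$. Every test between them, based on any measurement, errs with probability at least $\frac14$ for one of them.

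*The spectra are separated.* The function $\theta\mapsto E_0(v_\theta)$ is concave, with $E_0(v_0)\ge0$ and $E_0(v)\le-N$. Hence $E_0(v)-E_0(v')\ge sN/\theta$.

A mean-zero one-body potential has zero expectation in every plane-wave determinant. The Peierls–Bogoliubov and Golden–Thompson inequalities therefore give, as $\beta\downarrow0$ with $N$ fixed,

$$
\operatorname{tr}e^{-\beta\mathcal H_0}\le\operatorname{tr}e^{-\beta\mathcal H_v}
\le\operatorname{tr}\big(e^{-\beta\mathcal H_0}e^{-\beta\sum_iv(x_i)}\big)
=\big(1+O(\beta^2)\big)\operatorname{tr}e^{-\beta\mathcal H_0}.
$$

The same holds for $v'$. On the other hand, $d=\sup_\ell|\lambda_\ell(v')-\lambda_\ell(v)|$ satisfies

$$
e^{\beta E_0(v')}\operatorname{tr}e^{-\beta\mathcal H_{v'}}\ge e^{-\beta d}\,e^{\beta E_0(v)}\operatorname{tr}e^{-\beta\mathcal H_v}.
$$

Taking logarithms, dividing by $\beta$, and letting $\beta\downarrow0$, we obtain

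$$
d\ge E_0(v)-E_0(v')\ge\frac{c_1}{\theta}\sqrt{\frac NM}.
$$

We also have $\|v-v'\|_\infty=3s$. An estimator whose error is less than half of the respective separation identifies the potential. Both claims now follow from the bound on tests. ∎
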